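# EXPECTED LOSS OF HEDGING UNDER CONVEX DRIFT AND VOLATILITY UNCERTAINTY: WHEN THE GAME HAS A VALUE, AND HOW LARGE THE GAP CAN BE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the max-min and min-max values $\underline V(x)\le\overline V(x)$ of the expected loss $E(C-X^{x,\pi}(T))^+$. The scenarios are the Ito models with $d$ stocks and $d$ Brownian motions whose drift and positive definite covariance stay in a fixed compact convex set. Portfolio proportions lie in a closed convex set containing the origin, and the claim is a continuous, uniformly integrable functional of the path. We show that the two values agree for all claims and capitals if and only if the portfolio is constrained, or the covariance is known, or the drift is zero. In every other such market

$$\overline V(\tfrac32x)\le\tfrac32\,\underline V(x),$$

and the constant $3/2$ is sharp. In those markets the worst ratio $\overline V((1+s)x)/\underline V(x)$ is $\log(1/s)+O(1)$ as $s\downarrow0$, and it approaches one exponentially fast as $s\to\infty$. The upper bounds, and the equality under constraints, hold for all nonnegative, nondecreasing convex loss functions.

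**Key words.** expected loss, portfolio constraints, volatility uncertainty, stochastic games, dynamic measures of risk

**AMS subject classifications.** Primary, 91G10, 91A15; Secondary, 93E20, 60H30

## 1. Introduction.

An agent who cannot afford to superreplicate a liability $C$ may minimize the expected amount by which terminal wealth falls short of it. When the market model $\mathcal M$ is uncertain, Cvitanić and Karatzas (1999) measure the remaining risk by the first of the quantities

$$\underline V(x)=\sup_{\mathcal M}\inf_\pi E(C-X^{x,\pi}(T))^+,\qquad \overline V(x)=\inf_\pi\sup_{\mathcal M}E(C-X^{x,\pi}(T))^+.\tag{1.1}$$

The first is obtained by solving the hedging problem in each scenario separately. The second is what an agent who does not know the scenario can guarantee. Cvitanić (2000) solved the single-scenario problem for incomplete and constrained markets, and asked whether the two quantities coincide and how their common value can be computed. He answered in one case: the volatility is given, some stocks cannot be traded, the margin requirement is relaxed, and all martingale measures with bounded kernels are scenarios.

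For convex dominated families of scenarios, questions of this kind are settled by minimax theorems; see Cvitanić and Karatzas (2001) and Schied and Wu (2005). Under volatility uncertainty, Denis and Kervarec (2013) and Bartl, Kupper, and Neufeld (2021) develop duality for utility maximization over convex, weakly compact sets of laws. The models of Cvitanić (2000), however, have coefficients adapted to the Brownian motions that drive the stocks. This is the strong formulation of Soner, Touzi, and Zhang (2012), and its laws do not form a convex set when the volatility is uncertain. Matoussi, Possamaï, and Zhou (2015) treat this formulation for exponential, power, and logarithmic utility, where wealth can be separated from the other variables. Sîrbu (2014) shows, for Markovian problems with compact control sets, that the robust controller's value is unaffected by giving nature more randomness. These results do not say when the quantities in (1.1) agree, or how far apart they can be.

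We answer both questions for continuous, uniformly integrable claims, when the drift and the positive definite covariance range over a fixed compact convex set. The game has a value for all claims and capitals in exactly three cases:

- the portfolio is subject to a convex constraint, however weak;
- the covariance is known;
- the drift is zero.

Thus the value can fail to exist only in complete, unconstrained markets. For the markets outside these three cases, let $\kappa(\alpha)$ be the least constant such that $\overline V(\alpha x)\le\kappa(\alpha)\underline V(x)$ for all claims and capitals. Whatever the dimension, the horizon, and the size of the uncertainty set, we prove that

$$\kappa(\tfrac32)=\tfrac32,\qquad \kappa(1+s)=\log\tfrac1s+O(1)\quad(s\downarrow0),\qquad \kappa(\alpha)=1+e^{-\alpha+O(1)}\quad(\alpha\to\infty).\tag{1.2}$$

At equal capital, then, the max-min measure can understate the attainable risk by an arbitrarily large factor. Nevertheless, an agent who does not know the model can always carry two thirds of the position with the same capital and no more than the max-min risk. In none of these markets can two thirds be improved.

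The proofs compare two dual recursions, one of which takes a concave envelope in the Lagrange multiplier at each step. A portfolio constraint lets a single scenario reproduce this envelope, by means of a short price movement that the agent cannot hedge. Without constraints, we bound the cumulative effect of all the envelopes by positive linear operators, and show that these bounds are attained to the accuracy stated in (1.2).

Several ingredients are borrowed. Alternating envelopes and splitting of a multiplier come from Aumann and Hart (1986) and Aumann and Maschler (1995). Related recursions appear in Cardaliaguet (2009) and, for Bermudan quantile hedging, in Bouchard, Bouveret, and Chassagneux (2016). The mollification argument follows Krylov (2000). Large dual controls on short intervals are familiar from Broadie, Cvitanić, and Soner (1998). The constant $3/2$, and the splitting rule in Remark 5.7, also occur in the fractional scheduling problem of Christodoulou, Koutsoupias, and Kovács (2010).

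Section 2 sets up the game. Section 3 computes its upper value, and section 4 treats the markets in which it has a value. Section 5 determines the size of the gap and contains the main result, Theorem 5.5.

## 2. The market model and the game.

All prices are discounted. Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $\mathbf F=\{\mathcal F(t)\}$. Fix a nonempty compact convex set $\Theta$ of pairs $(b,a)$, where $b\in\mathbb R^d$ and $a$ is symmetric and positive definite. Put $\gamma:=\max_\Theta b'a^{-1}b$.

A *model* is a progressively measurable pair $\mathcal M=(b(\cdot),\sigma(\cdot))$ such that $(b(t),a(t))\in\Theta$, where $a=\sigma\sigma'$. When only $(b,a)$ is specified, we take $\sigma=a^{1/2}$. The cumulative returns, their quadratic variation, and the stock prices are

$$R(t)=\int_0^tb\,du+\int_0^t\sigma\,dW,\qquad A(t)=\int_0^ta\,du,\qquad S_i(t)=s_ie^{R_i(t)-A_{ii}(t)/2}.\tag{2.1}$$

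The observed path $Y=(R,A)$ lies in the space $\mathcal Y$ of continuous pairs that start at zero and for which the difference quotients of $A$ belong to the projection of $\Theta$. We give $\mathcal Y$ the uniform topology.

Let $K\subset\mathbb R^d$ be closed and convex, with $0\in K$. A *portfolio* is a $K$-valued progressively measurable process with $\int_0^T\|\pi\|^2dt<\infty$ a.s. Its wealth is the positive solution of

$$dX=X\,\pi'dR,\qquad X(0)=x>0.$$

A *robust strategy* is a progressively measurable functional $\Pi(t,Y)$ of the observed path which is a portfolio in every model.

*Assumption* 2.1. The loss function $\ell:\mathbb R\to[0,\infty)$ is convex and nondecreasing. A *claim* is a continuous function $C:\mathcal Y\to[0,\infty)$ such that $\sup_{\mathcal M}E[\ell(C)1_{\{C>N\}}]\to0$ as $N\to\infty$.

The *linear loss* is $\ell(y)=y^+$. For it, the assumption covers every nonnegative continuous payoff of polynomial growth in the maximum of the prices. The lower and upper values are

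$$\underline V(x):=\sup_{\mathcal M}\inf_\pi E\,\ell(C-X^{x,\pi}(T)),\qquad\overline V(x):=\inf_\Pi\sup_{\mathcal M}E\,\ell(C-X^{x,\Pi}(T)).\tag{2.2}$$

Clearly $\underline V\le\overline V$.

As in Cvitanić and Karatzas (1993), let $\delta(\nu):=\sup_{\pi\in K}(-\pi'\nu)\ge0$ and $\tilde K:=\{\delta<\infty\}$. For a progressively measurable $\tilde K$-valued process $\nu(\cdot)$ taking finitely many values along each path, define

$$dH=-H\big[\delta(\nu)\,dt+(\sigma^{-1}(b+\nu))'dW\big],\qquad H(0)=1.\tag{2.3}$$

The drift of $HX$ is $-HX(\delta(\nu)+\pi'\nu)\le0$, so $HX$ is a supermartingale. Set $\tilde\ell(c,z):=\inf_{y\ge0}[\ell(c-y)+yz]$. It follows that, in every model and for every such $\nu$,

$$\underline V(x)\ge E\,\tilde\ell(C,zH(T))-xz,\qquad z>0.\tag{2.4}$$

When $\nu\equiv0$ we write $Z$ for $H$, and $Q$ for the measure with density $Z(T)$.

For the linear loss, $\tilde\ell(c,z)=c(1\wedge z)$. If also $K=\mathbb R^d$ and $C$ is bounded, the Neyman–Pearson solution of the complete-market problem gives

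$$\underline V(x)=\sup_{\mathcal M}\sup_{z>0}\big\{E[C(1\wedge zZ(T))]-xz\big\};\tag{2.5}$$

see Cvitanić and Karatzas (1999), or Remark 3.5 and Theorem 3.12 in Cvitanić (2000). Those papers allow wealth to vanish. The infimum is unchanged, since an arbitrarily small part of the capital can be left in the bank.

Call a claim *simple* if $C=g(Y(T/m),Y(2T/m),\dots,Y(T))$ for some $m$ and some bounded Lipschitz function $g\ge0$.

**LEMMA 2.2.** *For every claim $C$ and $\varepsilon>0$ there is a simple claim $C'$ such that, for every model and portfolio, the expected losses from $C$ and $C'$ differ by at most $\varepsilon$.*

*Proof.* By convexity, $|\ell(C-X)-\ell(C'-X)|\le|\ell(C)-\ell(C')|$ for $X\ge0$. By Assumption 2.1 we may therefore suppose that $C\le N$. The coefficients are bounded, so the laws of $Y$ are tight. On a compact set of paths, the Stone–Weierstrass theorem approximates $C$ uniformly by simple claims with values in $[0,N]$. □

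## 3. The upper value and its dual.

Fix a simple claim. Let $n$ be a multiple of $m$, and put $h=T/n$ and $t_k=kh$. The state

$$\Xi(t):=\big(Y(t\wedge T/m),\dots,Y(t\wedge T)\big)$$

satisfies $C=g(\Xi(T))$. On $(t_k,t_{k+1}]$ we have $d\Xi=F_k\,dR+\tilde F_k\,dA$, with linear maps $F_k,\tilde F_k$ from a finite set that does not depend on $n$.

Suppose a constant control $(b,a,\nu)\in\Theta\times\tilde K$ is used on this period. Let $\Delta$ be the increment of $\Xi$, and write $H$ for $H(t_{k+1})/H(t_k)$. Define

$$T_k\varphi(\xi,z):=\sup_{(b,a,\nu)}E\,\varphi(\xi+\Delta,zH),\qquad z>0.$$

Let cav denote the least concave majorant in $z\in(0,\infty)$; it is the supremum over two-point averages. Starting from $u_n=w_n=\tilde\ell(g(\xi),z)$, set

$$w_k:=T_kw_{k+1},\qquad u_k:=\operatorname{cav}T_ku_{k+1},\qquad v_k(\xi,x):=\sup_{z>0}[u_k(\xi,z)-xz].\tag{3.1}$$

Conjugate duality gives $v_n(\xi,x)=\ell(g(\xi)-x)$ for $x>0$.

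Let $\mathcal Q$ be the class of nondecreasing functions $\varphi:(0,\infty)\to[0,\infty)$ for which $\varphi(z)/z$ is nonincreasing. It contains the nonnegative concave functions, and its members satisfy

$$(1\wedge y)\,\varphi(z)\le\varphi(yz)\le(1\vee y)\,\varphi(z).\tag{3.2}$$

By induction, $u_k$ and $w_k$ take values in $[0,M]$, where $M=\ell(\sup g)$. They belong to $\mathcal Q$ as functions of $z$, and are Lipschitz in $\xi$ with a constant independent of $k$ and $n$. By (3.2) they are also $M$-Lipschitz in $\log z$. The functions $v_k$ are continuous.

**LEMMA 3.1.** $\overline V(x)\ge v_0(0,x)$.

*Proof.* Taking the concave envelope does not affect the last supremum in (3.1). So for $\varepsilon>0$ and each $(\xi,x)$ there are $z>0$ and a constant control such that

$$E\,u_{k+1}(\xi+\Delta,zH)-xz>v_k(\xi,x)-\varepsilon.$$

The same choice works in a neighborhood of $(\xi,x)$. A countable cover therefore yields a countably valued Borel selection.

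Given a robust strategy, construct a model period by period, applying this selection at $(\Xi(t_k),X(t_k))$. Since $v_{k+1}(\xi,x)\ge u_{k+1}(\xi,zH)-zHx$, the supermartingale property gives

$$E[v_{k+1}(\Xi(t_{k+1}),X(t_{k+1}))\mid\mathcal F(t_k)]\ge v_k(\Xi(t_k),X(t_k))-\varepsilon.$$

The expected loss in this model is thus at least $v_0(0,x)-n\varepsilon$. □

**THEOREM 3.2.** *There is an absolute constant $\eta>0$ with the following property. For every simple claim and $x>0$ there is a constant $c$, independent of $n$, such that*

$$v_0(0,x)\le\overline V(x)\le v_0(0,x)+c\,n^{-\eta}.\tag{3.3}$$

*The upper bound is achieved by a bounded robust strategy that is constant on each period.*

*Proof.* Let $0<\varepsilon\le1/2$. Call a quantity *moderate* if it is bounded by $c\varepsilon^{-p}$, uniformly in the state, $k$, and $n$, where $p$ is absolute. The constants $c$ and $p$ may change from line to line.

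*Step 1: smoothing.* Convolve $u_k$, in the variables $(\xi,\log z)$, with a smooth probability density supported in a ball of radius $\varepsilon$. Add $\varepsilon\log z$, and call the result $U_k$. Its derivatives of orders one to four in these variables are moderate. Omitting the index $k$, we have

$$|U-u-\varepsilon\log z|\le c\varepsilon,\qquad\varepsilon\le zU_z\le M+1,\qquad-z^2U_{zz}\ge\varepsilon.\tag{3.4}$$

The law of $(\Delta,H)$ does not depend on $(\xi,z)$, and $E\log H\le0$. Hence, for every constant control,

$$U_k(\xi,z)\ge E\,U_{k+1}(\xi+\Delta,zH).\tag{3.5}$$

Put $\Psi_k(\xi,x):=\max_z[U_k(\xi,z)-xz]$. The maximizer solves $\log U_z=\log x$. The derivative of the left side with respect to $\log z$ is at most $-\varepsilon/(M+1)$. Also $\nabla_\xi\Psi=\nabla_\xi U$ and $x\Psi_x=-zU_z$. Implicit differentiation now shows that the derivatives of $\Psi_k$ of orders one to three, in the variables $(\xi,\log x)$, are moderate.

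*Step 2: a local saddle point.* Write $U=U_{k+1}$, $\Psi=\Psi_{k+1}$, and $D=F_k'\nabla_\xi$. Fix $(\xi,x)$ and the corresponding maximizer $z$, and put

$$\varrho:=-\frac{U_z}{zU_{zz}},\qquad\pi^0:=\frac{DU_z}{U_z}.$$

By (3.4), the quantities $\varrho$, $1/\varrho$, and $\pi^0$ are moderate. Differentiating $U_z=x$ gives

$$\Psi_x=-z,\qquad x^2\Psi_{xx}=xz\varrho,\qquad xD\Psi_x=-xz\varrho\,\pi^0,\qquad D^2\Psi=D^2U+xz\varrho\,\pi^0(\pi^0)'.$$

Let $\mathcal L^{b,a}$ be the generator of $\Xi$, which is linear in $(b,a)$. The generator of $(\Xi,X)$, applied to $\Psi$, equals

$$\mathcal A(\pi,b,a)=\mathcal L^{b,a}U+xz\Big[\frac\varrho2(\pi-\pi^0)'a(\pi-\pi^0)-\pi'b\Big].\tag{3.6}$$

With $\lambda=a^{-1}(b+\nu)$, the generator of $(\Xi,zH)$, applied to $U$, equals

$$\mathcal B(b,a,\nu)=\mathcal L^{b,a}U-xz\Big[\delta(\nu)+(\pi^0)'a\lambda+\frac1{2\varrho}\lambda'a\lambda\Big].\tag{3.7}$$

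The function (3.6) is affine in $(b,a)$, and strictly convex and coercive in $\pi$. It therefore has a saddle point $(\hat\pi,\hat b,\hat a)\in K\times\Theta$. The component $\hat\pi=\hat\pi_k(\xi,x)$ is the unique minimizer of $\max_\Theta\mathcal A$, and so depends continuously on $(\xi,x)$. It is also the projection of $\pi^0+\varrho^{-1}\hat a^{-1}\hat b$ onto $K$ in the metric $\hat a$. Since $0\in K$, it is moderate.

Put $\hat\nu:=\varrho\,\hat a(\hat\pi-\pi^0)-\hat b$. The first-order condition says that $\hat\nu'(\pi-\hat\pi)\ge0$ for $\pi\in K$. Thus $\hat\nu\in\tilde K$ and $\delta(\hat\nu)=-\hat\pi'\hat\nu$, and both $\hat\nu$ and $\delta(\hat\nu)$ are moderate. Substitution in (3.7) gives

$$\mathcal B(\hat b,\hat a,\hat\nu)=\mathcal A(\hat\pi,\hat b,\hat a)=\max_{(b,a)\in\Theta}\mathcal A(\hat\pi,b,a).\tag{3.8}$$

*Step 3: verification.* We apply Ito's rule in logarithmic variables. With moderate controls, both generators are Lipschitz functions of the state with moderate constants. Over one period the state moves by at most $c\varepsilon^{-p}h^{1/2}$ in mean. From (3.5) we therefore obtain

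$$\Psi_k(\xi,x)\ge U_k(\xi,z)-xz\ge\Psi_{k+1}(\xi,x)+h\,\mathcal B(\hat b,\hat a,\hat\nu)-c\varepsilon^{-p}h^{3/2}.\tag{3.9}$$

Now hold the proportions $\hat\pi=\hat\pi_k(\Xi(t_k),X(t_k))$ on $(t_k,t_{k+1}]$. This is a robust strategy, because the logarithm of wealth changes by $\hat\pi'\Delta R-\frac12\hat\pi'\Delta A\,\hat\pi$, a function of the observed path. In any model, Ito's rule together with (3.8) and (3.9) gives

$$E[\Psi_{k+1}(\Xi(t_{k+1}),X(t_{k+1}))\mid\mathcal F(t_k)]\le\Psi_k(\Xi(t_k),X(t_k))+c\varepsilon^{-p}h^{3/2}.\tag{3.10}$$

At time zero the maximizer is at most $(M+1)/x$, so $\Psi_0(0,x)\le v_0(0,x)+c\varepsilon$. At time $T$, test the maximum defining $\Psi_n(\xi,y)$ at $z+\varepsilon/y$ and take the supremum over $z$. This yields

$$\Psi_n(\xi,y)\ge\ell(g(\xi)-y)-c\varepsilon+\varepsilon\log(\varepsilon/y).$$

Finally, $E\log X(T)\le\log x+\gamma T/2$. Summing (3.10), we find that in every model

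$$E\,\ell(C-X(T))\le v_0(0,x)+c\varepsilon\log(1/\varepsilon)+c\varepsilon^{-p}n^{-1/2}.$$

Take $\varepsilon=\frac12n^{-1/(2p+2)}$. The lower bound in (3.3) is Lemma 3.1. □

## 4. Markets in which the game has a value.

We now ask when the envelope in (3.1) can be produced by a single model, chosen in advance. A *one-period control* is a triple $(b,a,\nu)$ with values in $\Theta\times\tilde K$, progressively measurable for the Brownian increments of that period, in which $\nu$ takes finitely many values. We keep the notation $(\Delta,H)$ for its effect.

**LEMMA 4.1.** *Let $\varphi_0,\dots,\varphi_n$ be bounded and continuous, with $\varphi_n=u_n$. Suppose that for all $k<n$, $(\xi,z)$, and $\varepsilon>0$, some one-period control satisfies*

$$E\,\varphi_{k+1}(\xi+\Delta,zH)>\varphi_k(\xi,z)-\varepsilon.\tag{4.1}$$

*Then $\varphi_0(0,z)\le\underline V(x)+xz$ for all $x,z>0$. In particular,*

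$$w_0(0,z)\le\underline V(x)+xz.\tag{4.2}$$

*Proof.* As in Lemma 3.1, there is a countably valued Borel selection of controls satisfying (4.1). Apply it successively at $(\Xi(t_k),zH(t_k))$. This defines a model and a process $\nu$ for which $E\,\tilde\ell(C,zH(T))\ge\varphi_0(0,z)-n\varepsilon$. Now use (2.4). □

**THEOREM 4.2.** *Under Assumption* 2.1, *we have $\underline V(x)=\overline V(x)$ for every claim and every $x>0$ in each of the following cases:*

(i) $K\ne\mathbb R^d$;

(ii) *all points of $\Theta$ have the same covariance $a$;*

(iii) *all points of $\Theta$ have $b=0$, and the loss is linear.*

*For simple claims, the common value is computed by* (3.1), *with the error bound* (3.3).

*Proof.* By Lemma 2.2 we may take $C$ simple. By Theorem 3.2 it is enough to prove $u_0(0,z)\le\underline V(x)+xz$ for every $n$.

In cases (i) and (ii) we verify (4.1) for $\varphi_k=u_k$. Let $z=\beta_1z_1+\beta_2z_2$ with $0<z_1<z<z_2$ and $\beta_1+\beta_2=1$. Take two constant controls, with effects $(\Delta_i,H_i)$. It suffices to attain, up to an arbitrarily small error, at least

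$$\beta_1E\,u_{k+1}(\xi+\Delta_1,z_1H_1)+\beta_2E\,u_{k+1}(\xi+\Delta_2,z_2H_2).\tag{4.3}$$

We measure time from the beginning of the period.

(i) The set $K$ lies in a half-space, so $\tilde K$ contains some $\nu_0\ne0$. Fix $(b,a)\in\Theta$, and use $\nu=N\nu_0$ until the time $\tau_N$ at which $zH(t)$ leaves $(z_1,z_2)$. If it leaves at $z_i$, use the $i$th constant control for the rest of the period.

Put $\theta_N=a^{-1/2}(b+N\nu_0)$, whose norm is of order $N$. Before $\tau_N$, in the time scale $\|\theta_N\|^2t$, the process $\log H$ is a Brownian motion with drift

$$-\frac12-\frac{N\delta(\nu_0)}{\|\theta_N\|^2}\longrightarrow-\frac12.$$

Hence $\tau_N\to0$ in probability, and the exit probabilities tend to those of a martingale, namely $\beta_1$ and $\beta_2$. The movement of $\Xi$ before $\tau_N$ tends to zero in probability. By the strong Markov property and the bounded continuity of $u_{k+1}$, the expectation in (4.1) tends to (4.3).

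(ii) By (i) we may suppose that $K=\mathbb R^d$, so that $\tilde K=\{0\}$. Let $b_1,b_2$ be the two drifts, and put

$$L_i(t)=\exp\big(b_i'a^{-1}R(t)-\tfrac t2b_i'a^{-1}b_i\big),\qquad L=\beta_1L_1+\beta_2L_2.$$

The drift $\sum_i\beta_iL_ib_i/L$ is a bounded Lipschitz function of $R(t)$, and it is allowed because $\Theta$ is convex. The equation for $R$ with this drift has a strong solution, which defines a one-period control. By Girsanov's theorem, $R$ has density $L=L(h)$ with respect to the driftless law $Q$, and $H=1/L$. The concavity of $u_{k+1}$ gives

$$E^Q\big[L\,u_{k+1}(\xi+\Delta,z/L)\big]\ge\sum_i\beta_iE^Q\big[L_i\,u_{k+1}(\xi+\Delta,z_i/L_i)\big],$$

and the right side is (4.3).

(iii) Again we may suppose that $K=\mathbb R^d$. Then $H\equiv1$, and $w_k(\xi,z)=w_k(\xi,1)(1\wedge z)$ is concave. Thus $u_k=w_k$, and (4.2) applies. □

**COROLLARY 4.3.** *Let $\underline V_L$ be the lower value under the constraint $\|\pi\|\le L$. As $L\to\infty$, $\underline V_L(x)$ decreases to the* upper *value of the unconstrained game.*

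*Proof.* By Theorem 4.2, $\underline V_L=\overline V_L$. By Lemma 2.2 and Theorem 3.2, bounded robust strategies approach the unconstrained upper value. □

## 5. The size of the gap.

Call $(\mu_z)_{z>0}$ a *majorizing kernel* if the $\mu_z$ are positive measures on $(0,\infty)$ and, for every $\varphi\in\mathcal Q$, the function

$$\Lambda\varphi(z):=\int\varphi(y)\,\mu_z(dy)$$

is a finite concave majorant of $\varphi$. The next lemma shows that one application of $\Lambda$ pays for all the envelopes in (3.1), however many there are.

**LEMMA 5.1.** *Suppose that a majorizing kernel satisfies $\int(1+y)\,\mu_z(dy)\le\kappa+\alpha z$ for all $z>0$. Then $\overline V(\alpha x)\le\kappa\,\underline V(x)$ for every claim and every $x>0$.*

*Proof.* We may take $C$ simple. We claim that

$$u_k(\xi,\lambda z)\le\int w_k(\xi,\lambda y)\,\mu_z(dy)\qquad\text{for all }\xi\text{ and all }\lambda,z>0.\tag{5.1}$$

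For $k=n$ this is the majorizing property. Suppose it holds for $k+1$. Apply it with $\xi+\Delta$ and $\lambda H$ in place of $\xi$ and $\lambda$, and take expectations. For every constant control,

$$E\,u_{k+1}(\xi+\Delta,\lambda zH)\le\int E\,w_{k+1}(\xi+\Delta,\lambda yH)\,\mu_z(dy)\le\int w_k(\xi,\lambda y)\,\mu_z(dy).$$

The right side is concave in $z$, because $w_k(\xi,\lambda\,\cdot)\in\mathcal Q$. So it also dominates the concave envelope, which proves (5.1).

Let $v>\underline V(x)$ and $\lambda=v/x$. By (4.2), $w_0(0,\lambda y)\le v(1+y)$. Then (5.1) gives $u_0(0,z)\le\kappa v+\alpha xz$ for all $z$, that is, $v_0(0,\alpha x)\le\kappa v$. Let $n\to\infty$ in (3.3), and then let $v\downarrow\underline V(x)$. □

Write $\varphi^*(z):=z\varphi(1/z)$. This involution preserves order, concavity, and the class $\mathcal Q$. It takes $\kappa+\alpha z$ to $\alpha+\kappa z$.

**PROPOSITION 5.2.** *Under Assumption* 2.1, *for every claim, $x>0$, and $0<s\le1$,*

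$$\overline V(\tfrac32x)\le\tfrac32\,\underline V(x),\tag{5.2}$$

$$\overline V((1+s)x)\le(2+\log\tfrac1s)\,\underline V(x),\qquad\overline V\big((2+\log\tfrac1s)x\big)\le(1+s)\,\underline V(x).\tag{5.3}$$

*Proof.* For (5.2), take

$$\Lambda\varphi(z)=\varphi(\tfrac12)+\tfrac z2\,\varphi(2).$$

This is affine in $z$. By (3.2), the first term dominates $\varphi(z)$ for $z\le\frac12$, and the second does so for $z\ge2$. In between, (3.2) gives $\Lambda\varphi(z)\ge(\frac1{2z}+\frac z2)\varphi(z)\ge\varphi(z)$. The image of $1+y$ is $\frac32+\frac32z$.

For (5.3), put $\bar y=(y\vee1)\wedge s^{-1}$ and take the truncated Hardy operator

$$\Lambda\varphi(z)=\varphi(1)+\int_0^z\frac{\varphi(\bar y)}{\bar y}\,dy.$$

The integrand is nonincreasing, so $\Lambda\varphi$ is concave. For $z\le1$ the first term dominates $\varphi(z)$. For $z>1$ we have $\bar y\le z$ throughout the integral, so the integrand is at least $\varphi(z)/z$. The image of $1+y$ is

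$$2+z+\int_0^z\frac{dy}{\bar y}\le2+(1+s)z+\int_0^{1/s}\Big(\frac1{\bar y}-s\Big)dy=2+\log\tfrac1s+(1+s)z.$$

This proves the first inequality in (5.3). The operator $\varphi\mapsto(\Lambda\varphi^*)^*$ is also given by a majorizing kernel, and it proves the second. □

For the lower bounds, assume from now on that the loss is linear. Call the market *exceptional* if $K=\mathbb R^d$, the set $\Theta$ contains two points with different covariances, and it contains a point with nonzero drift. For $\alpha\ge1$, let $\kappa(\alpha)$ be the least constant such that

$$\overline V(\alpha x)\le\kappa(\alpha)\,\underline V(x)\qquad\text{for all claims and all }x>0,\tag{5.4}$$

with $\kappa(\alpha)=\infty$ if there is none.

**LEMMA 5.3.** *Let two models $\mathcal M^\pm$ agree up to a stopping time $\tau\le T$, and let $C$ be bounded. Let $\beta^\pm,y^\pm$ be bounded, nonnegative, and $\mathcal F(\tau)$-measurable, with $\beta^++\beta^-=1$ and $\beta^+y^++\beta^-y^-=z$, a constant. Then, with superscripts indicating the model,*

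$$\overline V(x)\ge\sum_\pm E\big[\beta^\pm C^\pm(1\wedge y^\pm Z^\pm(T))\big]-xz.\tag{5.5}$$

*Proof.* A robust strategy has the same wealth at $\tau$ in both models. After $\tau$, follow whichever model gives the larger conditional expected loss. This defines a model whose expected loss is at least $\sum_\pm E[\beta^\pm(C^\pm-X^\pm(T))^+]$. Now use

$$(C-X)^+\ge C(1\wedge yZ)-yZX$$

and

$$\sum_\pm E[\beta^\pm y^\pm Z^\pm(T)X^\pm(T)]\le zE[Z(\tau)X(\tau)]\le xz.\qquad\square$$

Let $\mathcal E$ be the class of functions $\min(p,qz)$, where $p,q\in(0,\infty]$ are not both infinite. It is invariant under the involution. The next result embeds any finite system of binary choices between such functions in any exceptional market.

**PROPOSITION 5.4.** *Suppose that the market is exceptional. Let $f_i=\max(f_i^+,f_i^-)$ with $f_i^\pm\in\mathcal E$, $i=1,\dots,I$. If $v,x>0$ and $\sum_if_i(z)\le v+xz$ for all $z>0$, then*

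$$\sum_i\operatorname{cav}f_i(z)\le\kappa(\alpha)\,v+\alpha xz\qquad\text{for all }z>0.\tag{5.6}$$

*Proof.* By increasing approximation we may suppose that $f_i^\pm(z)=q_i^\pm(r_i^\pm\wedge z)$, with finite positive constants.

Choose $(b^\pm,a^\pm)\in\Theta$ with $a^+\ne a^-$. Let $(b^*,a^*)$ attain $\gamma>0$, and put

$$e=(a^*)^{-1}b^*,\qquad\tilde R=e'R,\qquad\tilde A=e'Ae,\qquad\gamma_0=\min_\Theta e'ae>0.$$

Then $e'a^*e=e'b^*=\gamma$, and the Cauchy–Schwarz inequality gives $e'b\le(\gamma\,e'ae)^{1/2}$ on $\Theta$. Since $\tilde A$ has slope at least $\gamma_0$, its passage times, capped at $T$, are continuous on $\mathcal Y$.

Fix $0<\varepsilon<1/3$. Choose $0<\tau<T/2$ so small that, in every model,

$$E|Z(2\tau)-1|\le(e^{2\gamma\tau}-1)^{1/2}\le\varepsilon/I.\tag{5.7}$$

The claim will be built in three stages.

*Step 1: chance selects $i$ during $[0,\tau]$.* Let $G$ be the value of $\tilde R/\sqrt{\gamma_0\tau}$ at the time when $\tilde A$ reaches $\gamma_0\tau$. That time is at most $\tau$. In every model, $G$ is standard normal under $Q$, by the Dambis–Dubins–Schwarz theorem.

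Partition $\mathbb R$ into intervals $\mathcal I_1,\dots,\mathcal I_I$ of Gaussian measure $1/I$. Choose continuous functions $0\le\chi_i\le1_{\mathcal I_i}$ with Gaussian mean at least $(1-\varepsilon)/I$. By (5.7),

$$E[\chi_i(G)(1\vee Z(2\tau))]\le\frac{1+\varepsilon}I,\qquad E[\chi_i(G)(1\wedge Z(2\tau))]\ge\frac{1-2\varepsilon}I.\tag{5.8}$$

*Step 2: the covariance selects the sign during $[\tau,2\tau]$.* Let $\psi^\pm\ge0$ be continuous functions of $(A(2\tau)-A(\tau))/\tau$, with $\psi^++\psi^-=1$ and $\psi^\pm=1$ at $a^\pm$.

*Step 3: a remote tail event produces the function $r\wedge z$.* Put $\vartheta=\gamma(T-2\tau)$. For $r>0$ and a standard normal variable $\mathcal N$, let

$$\phi_r(y,t):=E\min\big\{(y+\sqrt t\,\mathcal N-\vartheta/2-\log r)^+,\,1\big\}.$$

This is bounded, continuous, and nondecreasing in $y$, and it solves the heat equation. Let $\tau_1$ be the first time at which $\tilde A(t)-\tilde A(2\tau)=\vartheta$, or $T$ if there is no such time. Define

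$$B_r:=\frac{\phi_r\big(\tilde R(\tau_1)-\tilde R(2\tau),\ \vartheta-\tilde A(\tau_1)+\tilde A(2\tau)\big)}{\phi_r(0,\vartheta)}.$$

Ito's rule gives $E^Q[B_r\mid\mathcal F(2\tau)]=1$ in every model. Under the original measure, the total drift of $\tilde R$ on $[2\tau,\tau_1]$ is at most $(\gamma(T-2\tau)\vartheta)^{1/2}=\vartheta$, by the Cauchy–Schwarz inequality. Monotonicity and Ito's rule therefore give

$$E[B_r\mid\mathcal F(2\tau)]\le\frac{\phi_r(\vartheta,\vartheta)}{\phi_r(0,\vartheta)}=r\,\frac{\int_0^\infty(y\wedge1)\,e^y\,e^{-c_ry-y^2/2\vartheta}\,dy}{\int_0^\infty(y\wedge1)\,e^{-c_ry-y^2/2\vartheta}\,dy},\qquad c_r=\frac12+\frac{\log r}\vartheta.$$

The last ratio tends to one as $r\to\infty$. Hence, for all large $r$, in every model and for every positive $\mathcal F(2\tau)$-measurable $y$,

$$E\big[B_r\big(1\wedge yZ(T)/Z(2\tau)\big)\,\big|\,\mathcal F(2\tau)\big]\le(1+\varepsilon)(r\wedge y).\tag{5.9}$$

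Suppose now that the model uses $(b^*,a^*)$ after time $2\tau$. Then $\tau_1=T$, and

$$L:=Z(2\tau)/Z(T)=\exp\big(\tilde R(T)-\tilde R(2\tau)-\vartheta/2\big)$$

exceeds $r$ wherever $B_r>0$. In that case the left side of (5.9) equals

$$E^Q[B_r(L\wedge y)\mid\mathcal F(2\tau)]\ge r\wedge y.\tag{5.10}$$

*Step 4: the two values.* Take $\rho$ so large that (5.9) holds for all $r=\rho r_i^\pm$. Consider the bounded continuous claim

$$C:=I\sum_i\chi_i(G)\sum_\pm\psi^\pm q_i^\pm B_{\rho r_i^\pm}.$$

By (5.9), (3.2), and (5.8), in every model and for all $z>0$,

$$E[C(1\wedge\rho zZ(T))]\le(1+\varepsilon)\rho I\sum_iE[\chi_i(G)f_i(zZ(2\tau))]\le(1+\varepsilon)^2\rho\,(v+xz).$$

With $x_\varepsilon=(1+\varepsilon)^2x$, formula (2.5) yields

$$\underline V(x_\varepsilon)\le(1+\varepsilon)^2\rho v.\tag{5.11}$$

Now fix $z$. Since the $f_i^\pm$ are concave, there are weights $\beta_i^\pm$ and points $y_i^\pm>0$ with average $z$ such that

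$$\sum_\pm\beta_i^\pm f_i^\pm(y_i^\pm)\ge(1-\varepsilon)\operatorname{cav}f_i(z).$$

Let $\mathcal M^\pm$ use $(b^\pm,a^\pm)$ on $(\tau,2\tau]$, and $(b^*,a^*)$ at all other times. Apply Lemma 5.3 with $\beta^\pm=\beta_i^\pm$ and $y^\pm=\rho y_i^\pm$ on $\{G\in\mathcal I_i\}$. By (5.10), (3.2), and (5.8),

$$\overline V(\alpha x_\varepsilon)\ge\rho\Big[(1-3\varepsilon)\sum_i\operatorname{cav}f_i(z)-\alpha x_\varepsilon z\Big].\tag{5.12}$$

Insert (5.11) and (5.12) in (5.4), divide by $\rho$, and let $\varepsilon\downarrow0$. □

We can now prove the main result.

**THEOREM 5.5.** *Let $\Theta$ and $K$ be as in section* 2, *and let the loss be linear. The game* (2.2) *has a value for every claim and every $x>0$ if and only if the market is not exceptional. In every exceptional market, $\kappa(1)=\infty$ and*

$$\kappa(\tfrac32)=\tfrac32,\qquad\kappa(\alpha)\ge3-\alpha\quad(\alpha\ge1),\tag{5.13}$$

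$$\log\tfrac1s-3\le\kappa(1+s)\le\log\tfrac1s+2\qquad(0<s\le1),\tag{5.14}$$

$$e^{-\alpha-3}\le\kappa(\alpha)-1\le e^{2-\alpha}\qquad(\alpha\ge2).\tag{5.15}$$

*In particular, $3/2$ is the least $\alpha\ge1$ for which $\overline V(\alpha x)\le\alpha\underline V(x)$ always holds.*

*Proof.* Theorem 4.2 covers the markets that are not exceptional, and Proposition 5.2 gives all the upper bounds. It remains to prove the lower bounds in an exceptional market.

Take $0=c_0<c_1<\dots<c_J=1$, and define

$$f_0(z)=1\wedge z,\qquad f_j(z)=\max\Big\{1\wedge\frac z{c_{j-1}},\ \frac z{c_j}\Big\},\quad1\le j\le J,$$

where $z/0=\infty$. For $j\ge1$,

$$f_j(z)=\Big(1\wedge\frac z{c_{j-1}}\Big)-\Big(1\wedge\frac z{c_j}\Big)+\frac z{c_j}.$$

The sum therefore telescopes:

$$\sum_{j=0}^Jf_j(z)=1+xz,\qquad x:=\sum_{j=1}^J\frac1{c_j}.$$

Averaging the point $c_{j-1}$ (a point near zero if $j=1$) with a point tending to infinity gives $\operatorname{cav}f_j(1)\ge1+(1-c_{j-1})/c_j$. Consequently

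$$\sum_{j=0}^J\operatorname{cav}f_j(1)\ge1+x+\Sigma,\qquad\Sigma:=\sum_{j=1}^J\Big(1-\frac{c_{j-1}}{c_j}\Big).$$

Apply Proposition 5.4 at $z=1$, first to the $f_j$ and then to the $f_j^*$. The involution commutes with cav, so we obtain

$$1+x+\Sigma\le\kappa(\alpha)+\alpha x,\qquad1+x+\Sigma\le\kappa(\alpha)\,x+\alpha.\tag{5.16}$$

For $J=1$ we have $x=\Sigma=1$, and (5.16) gives $\kappa(\alpha)+\alpha\ge3$. This completes the proof of (5.13).

Next, for $0<s\le1$, take $J=\lfloor s^{-1/2}\rfloor$ and $c_j=j^2/J^2$. Then $sx\le\sum_{j\le J}j^{-2}$, and

$$1+\Sigma-sx\ge1+\sum_{j=1}^J\Big(\frac2j-\frac2{j^2}\Big)\ge1+2\log(J+1)-\frac{\pi^2}3>\log\tfrac1s-3.$$

By (5.16), if either of the numbers $\alpha$ and $\kappa(\alpha)$ is at most $1+s$, the other exceeds $\log(1/s)-3$. Taking $\alpha=1+s$ proves (5.14). Taking $\alpha=1$ and letting $s\downarrow0$ proves $\kappa(1)=\infty$. Taking $s=e^{-\alpha-3}$ proves (5.15). □

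The claims in Proposition 5.4 are path dependent. The next example exhibits a gap for a portfolio of European calls on one stock.

*Example* 5.6. Let $d=1$, $K=\mathbb R$, $S(0)=3/2$, and $\Theta=\{(a,a):1/N\le a\le N\}$. In every model $Z=S(0)/S$. Let $C=g(S(T))$, where $g$ consists of three butterflies of small half-width $\varepsilon$, centered at $1,2,3$ and of heights $12,17,24$. Take $x=21/2$.

With $\zeta=3z/2$ we have

$$E[C(1\wedge zZ(T))]=\tfrac23E^Q[g(S(T))(S(T)\wedge\zeta)].$$

For $\zeta=1,2,3$, the function $g(y)(y\wedge\zeta)$ lies below $6+6y$, $17y$, and $24y$, respectively, up to $O(\varepsilon)$. At $y=3/2$ these lines have the value $9/2+21\zeta/2$. Interpolate between them for $1\le\zeta\le3$, use $\zeta(6+6y)$ for $\zeta<1$, and use $24y$ for $\zeta>3$. Since $S$ is a $Q$-martingale, (2.5) gives

$$\underline V(x)\le3+O(\varepsilon),$$

uniformly in $N$.

Now use $a=N$ until the time $\tau$, capped at $T$, at which $S$ leaves $(1,2)$. The probability of leaving at $2$ tends to $2/3$ as $N\to\infty$. In $\mathcal M^-$, use $a=1/N$ thereafter. In $\mathcal M^+$ do the same, except that after an exit at $1$ the value $a=N$ is kept until $S$ reaches $3$.

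Apply Lemma 5.3 with $\beta^\pm=1/2$ and $z=4/3$. Take $(y^-,y^+)=(2/3,2)$ on $\{S(\tau)=1\}$, and $y^\pm=4/3$ elsewhere. This gives

$$\liminf_{N\to\infty}\overline V(x)\ge\frac23\cdot17+\frac13\cdot\frac{12+24}2-14=\frac{10}3.$$

The game therefore has no value when $\varepsilon$ is small and $N$ is large. By Theorem 4.2, imposing any bound on leverage gives it one.

*Remark* 5.7. The constant $3/2$ corresponds to a softened knock-out option. Let $K=\mathbb R^d$, $v=\underline V(x)>0$, and $\zeta=vZ(T)/x$. Consider the payoff $C/(1+\zeta^2)$. We have

$$\frac\zeta{1+\zeta^2}\le\frac12(1\wedge2\zeta),\qquad\frac{\zeta^2}{1+\zeta^2}\le1\wedge\frac\zeta2.$$

By (2.4), in every model this payoff costs at most $3x/2$ and leaves an expected loss of at most $3v/2$. When $Z(T)$ is the same path functional in all models, as in Example 5.6, so is the payoff. The sharp knock-out $C1_{\{zZ(T)<1\}}$ of the single-model problem, by contrast, has a threshold that depends on the model.

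*Remark* 5.8. We have determined $\kappa(\alpha)$ exactly only at $\alpha=1$ and $\alpha=3/2$, and the lower bounds concern only the linear loss. We do not assert that the extrema in (2.2) are attained. The mollification in Theorem 3.2 uses the fact that $\Theta$ does not depend on the state, so state-dependent uncertainty sets are not covered.
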